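\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mk}[1]{\langle #1\rangle}
\newcommand{\tr}{\mathit{true}}
\newcommand{\fa}{\mathit{false}}
\newcommand{\Ret}{\mathit{Ret}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\bd}{\mathit{bd}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\tot}{\mathit{total}}
\newcommand{\id}[1]{\mathit{#1}}

\title{A Cycle Condition for the Correctness of Transformations\\
of Logic Programs with Goals as Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pettorossi and Proietti gave unfold/fold rules for logic programs with goals as arguments, with a correctness theorem for admissible transformation sequences. We show that this theorem needs a restriction on unfolding and folding inside goal arguments. With such a restriction in place, we prove correctness for a larger system, in which a definition may be used for folding without being unfolded, and a goal replacement may increase the cost of a computation by any amount.

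Gains and losses in several cost measures are recorded in the derived program. We require that no reachable cycle of calls in its propositional skeleton has a gain which is nonpositive in every measure. This holds for all admissible sequences which respect the restriction and whose replacement laws survive the addition of new predicates.

If no predicate with goal arguments can return with a net loss, then no weaker condition on the skeleton ensures correctness, and our condition is decidable. It is \textsc{Tower}-complete for ordinary programs, and it is decidable in polynomial time when no losses are recorded.
\end{abstract}

\section{Introduction}

In the unfold/fold method of Burstall and Darlington (1977), carried over to logic programs by Tamaki and Sato (1984), a program is derived by small steps, each of which replaces a piece of code by an equivalent one. A sequence of such steps may nevertheless destroy termination, because it may create new recursive calls. A transformation system therefore needs a global condition on sequences, and this condition determines which derivations can be used.

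Pettorossi and Proietti (2003), which we cite as PP, study this problem for a logic language with variables that range over goals. Their rules are definition introduction, unfolding, folding, and goal replacement. A replacement is allowed only if in no context it increases the \emph{depth} of a computation, that is, the largest number of calls on a branch. A sequence is \emph{admissible} if each definition used for folding has a body $(a_1\wedge g_1)\vee\dots\vee(a_s\wedge g_s)$ and undergoes a \emph{parallel leftmost unfolding}, which unfolds all the atoms $a_1,\dots,a_s$.

The main result of PP, their Theorem~2, states that admissible sequences are \emph{weakly correct}: a terminating ordinary goal still terminates after the transformation, with the same most general answers. If the replacement laws are strong, the sequence is stated to be \emph{strongly correct}, so that no other ordinary goal becomes terminating.

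Before improving this theorem we have to correct it. A local variable inside a goal argument is shared by all calls of that argument, and folding removes the sharing.

\begin{example}\label{ex:counter}
Let $P_0$ be the program
\[
\begin{array}{l}
t\leftarrow\tr \qquad\qquad \id{twice}(G)\leftarrow G\wedge G\\
r(Y)\leftarrow (Y\!=\!a\wedge t)\vee(Y\!=\!b\wedge t\wedge t\wedge t\wedge\fa)\\
p\leftarrow \id{twice}(r(Y))\wedge\fa
\end{array}
\]
Using the rules of PP, introduce $\id{newp}\leftarrow r(Y)$ and perform its parallel leftmost unfolding. Fold the last clause into $p\leftarrow\id{twice}(\id{newp})\wedge\fa$. Three unfoldings now give
\[p\leftarrow r(Y_1)\wedge r(Y_2)\wedge\fa.\]
In $P_0$ both this body and the goal $p$ fail with depth exactly $6$. Neither is a variable or contains a goal variable, and $Y_1,Y_2$ stay unbound until the body is called. Hence the two goals are interchangeable, with equal depth, in every context which does not mention $Y_1,Y_2$. This is a strong replacement law of PP, and it yields $p\leftarrow p$. The sequence is admissible, but $p$ no longer terminates.\hfill$\Box$
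\end{example}

Accordingly, inside goal arguments we unfold and fold only with \emph{closed} clauses. A clause is closed if its head and body have the same variables and its body contains an atom or an equality. Other changes inside goal arguments remain possible as goal replacements.

In other respects we enlarge the system. Definitions may be recursive, the clauses of the initial program may be used for folding, and replacements may increase the cost. Each step records its gain or loss, in $d$ cost measures, by a \emph{mark} in the transformed clause. Erasing arguments and equalities from the final program leaves its \emph{skeleton}. We call the skeleton \emph{progressive} if every reachable cycle of calls has a positive gain in at least one measure. We prove the following results.

\medskip\noindent
(i) A sequence with a progressive skeleton is weakly correct, and it is strongly correct if its laws are strong (Theorem~\ref{th:correct}). This covers every admissible sequence which uses only closed clauses inside goal arguments and whose laws remain valid when new predicates are added (Proposition~\ref{prop:adm}).

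\smallskip\noindent
(ii) Call a skeleton \emph{solvent} if no predicate with goal arguments can return with a net loss. This always holds for ordinary programs. Every solvent skeleton which is not progressive is, apart from some uncalled facts, the skeleton of an incorrect sequence (Theorem~\ref{th:optimal}). Thus on solvent skeletons our condition is the weakest possible.

\smallskip\noindent
(iii) Progressiveness is decidable for solvent skeletons, and it is \textsc{Tower}-complete for the skeletons of ordinary programs. It is decidable in polynomial time if no mark has a negative entry (Theorem~\ref{th:complexity}).

\medskip
Section~\ref{sec:motiv} shows a derivation which needs two measures. Sections~\ref{sec:language} and~\ref{sec:rules} give the language and the rules. Section~\ref{sec:correct} contains the correctness theorem, and Section~\ref{sec:optimal} contains its converse and the complexity results. Earlier work is discussed in Section~\ref{sec:final}. The proofs are in the Appendix.

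\section{A Motivating Example}\label{sec:motiv}

\begin{example}\label{ex:shuttle}
We start from clauses 1 and 2 and introduce definitions 3 and 4.
\[
\begin{array}{ll}
1.&\id{nat}(X)\leftarrow X\!=\!0\vee(X\!=\!s(X_1)\wedge\id{nat}(X_1))\\
2.&\id{list}(Y)\leftarrow Y\!=\![\,]\vee(Y\!=\![Z|Y_1]\wedge\id{list}(Y_1))\\
3.&\id{left}(X,Y)\leftarrow\id{nat}(X)\wedge\id{list}(Y)\\
4.&\id{right}(X,Y)\leftarrow\id{list}(Y)\wedge\id{nat}(X)
\end{array}
\]
We count the calls of $\id{nat}$ and of $\id{list}$ separately. Unfolding a call of $\id{nat}$ leaves the mark $\mk{1,0}$, and unfolding a call of $\id{list}$ leaves $\mk{0,1}$.

In clause 3 we unfold $\id{nat}(X)$ and distribute $\id{list}(Y)$ over the disjunction. In the first disjunct we unfold $\id{list}(Y)$ and insert $\id{nat}(0)$ after $\id{list}(Y_1)$, recording the loss $\mk{-1,0}$. In the second disjunct we replace $\id{list}(Y)$ by $\id{list}([0|Y])$, recording the loss $\mk{0,-1}$. Then we move the losses to the left and fold twice. Treating clause 4 symmetrically, we obtain:
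\[
\begin{array}{ll}
5.&\id{left}(X,Y)\leftarrow\mk{1,0}\wedge{}\\
&\quad\big((X\!=\!0\wedge\mk{0,1}\wedge(Y\!=\![\,]\vee(Y\!=\![Z|Y_1]\wedge\mk{-1,0}\wedge\id{right}(0,Y_1))))\\
&\quad\ \vee\,(X\!=\!s(X_1)\wedge\mk{0,-1}\wedge\id{left}(X_1,[0|Y]))\big)\\[3pt]
6.&\id{right}(X,Y)\leftarrow\mk{0,1}\wedge{}\\
&\quad\big((Y\!=\![\,]\wedge\mk{1,0}\wedge(X\!=\!0\vee(X\!=\!s(X_1)\wedge\mk{0,-1}\wedge\id{left}(X_1,[\,]))))\\
&\quad\ \vee\,(Y\!=\![Z|Y_1]\wedge\mk{-1,0}\wedge\id{right}(s(X),Y_1))\big)
\end{array}
\]
Adding up the marks which precede each call gives the gains
\[
\id{left}\xrightarrow{(1,-1)}\id{left},\quad
\id{left}\xrightarrow{(0,1)}\id{right},\quad
\id{right}\xrightarrow{(-1,1)}\id{right},\quad
\id{right}\xrightarrow{(1,0)}\id{left}.
\]
The gain of a cycle which visits both predicates has entries with a positive sum. The gain of any other cycle is a positive multiple of $(1,-1)$ or of $(-1,1)$. So every cycle gains in some measure, and Theorem~\ref{th:correct} shows that the derivation is strongly correct.

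No single way of valuing the two kinds of calls shows this. If they are worth $a$ and $b$ in an ordered abelian group, then the two direct recursions gain $a-b$ and $b-a$, and these cannot both be positive. Nor can one argue that depth does not increase. The depth of $\id{left}(s^n(0),[\,])$ is linear in $n$ before the transformation and quadratic after it.\hfill$\Box$
\end{example}

\section{The Language and Its Operational Semantics}\label{sec:language}

We use the typed language of PP. Terms $t$ are built from individual variables and function symbols, among which there are infinitely many constants. An argument $u$ is a term or a goal, $G$ denotes a goal variable, and goals are given by
\[
g::=G\mid\tr\mid\fa\mid t_1\!=\!t_2\mid g_1\!=\!g_2\mid p(u_1,\dots,u_m)\mid g_1\wedge g_2\mid g_1\vee g_2 .
\]
The connectives $\wedge$ and $\vee$ are associative, with neutral elements $\tr$ and $\fa$. A program has one clause $p(\bar V)\leftarrow\bd$ for each of its predicates, where $\bar V$ is a tuple of distinct variables.

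A \emph{goal argument} is a goal which is an argument of an atom or a side of a goal equality. An occurrence is at \emph{top level} if it is not inside a goal argument. A predicate is \emph{first order} if all its arguments are terms, and \emph{higher order} otherwise. Goals and programs are \emph{ordinary} if they have no goal variables and no goal arguments.

Fix $d\ge1$. Vectors in $(\mathbb Z\cup\{-\infty\})^d$ are added and compared componentwise, and $y^+$ is the componentwise maximum of $y$ and $0$. For each such vector $z$ there is a \emph{mark} $\mk z$. \emph{Marked} goals and programs may contain marks, at top level only. Substitutions never contain marks. A \emph{path} of a marked goal is a conjunction obtained by choosing one side of each top level disjunction. Its conjuncts are called \emph{literals}.

A \emph{derivation} is a finite or infinite sequence of the following steps. It need not be maximal.
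\[
\begin{array}{lll}
(\id{teq})&(t_1\!=\!t_2)\wedge k\to k\,\id{mgu}(t_1,t_2)&\text{if $t_1$ and $t_2$ are unifiable}\\
(\id{geq})&(G\!=\!g)\wedge k\to k\{G/g\}&\text{if }G\notin\vars(g)\\
(\id{at})&p(\bar u)\wedge k\to\bd\{\bar V/\bar u\}\wedge k&\text{for the clause $p(\bar V)\leftarrow\bd$, renamed apart}\\
(\id{or})&(g_1\vee g_2)\wedge k\to g_i\wedge k&\text{for }i=1,2\\
(\id{mk})&\mk z\wedge k\to k
\end{array}
\]
Neutral elements are not inserted to enable an $(\id{or})$ step. Deleting them, or changing brackets, affects none of the notions below.

A goal is \emph{stuck} if it begins with a goal variable, or with a goal equality to which $(\id{geq})$ does not apply. A goal \emph{terminates} if it has no infinite derivation and no derivation to a stuck goal. A derivation of $g$ which ends in $\tr$ is \emph{successful}, and the composition $\alpha$ of its substitutions, restricted to $\vars(g)$, is an \emph{answer} of $g$. The same steps lead from $g\wedge k$ to $k\alpha$, and we say that they \emph{solve} $g$. The \emph{outcome} of a terminating goal is success if it has an answer and failure otherwise. Without marks, this is the semantics of PP.

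\begin{definition}[Refinement and Equivalence]
We write $P\sqsubseteq P'$ if every ordinary goal $g$ which terminates in $P$ also terminates in $P'$ and, for each answer $\alpha$ of $g$ in one of the two programs, there is an answer $\beta$ in the other such that $g\alpha$ is an instance of $g\beta$. We write $P\equiv P'$ if $P\sqsubseteq P'$ and $P'\sqsubseteq P$.
\end{definition}

Costs are always measured in a fixed unmarked \emph{reference program} $R$, in which each predicate $p$ has a \emph{weight} $w(p)\in\mathbb N^d$. An $(\id{at})$ step for $p$ in $R$ has weight $w(p)$, and an $(\id{mk})$ step for $\mk z$ has weight $z$. All other steps have weight $0$, including the $(\id{at})$ steps in the marked programs derived from $R$.

If a marked goal $g$ terminates in $R$, its \emph{cost} $|g|\in\mathbb N^d$ is the componentwise maximum of the total weights of its derivations in $R$, the empty one included. For $d=1$ and $w=1$, the cost of an unmarked goal is its depth. Note that if $g\wedge k$ terminates in $R$, then so does $g$, and $|g|\le|g\wedge k|$.

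\begin{lemma}\label{lem:lift}
Let $\gamma$ bind individual variables only.

\noindent{\rm(i)} If a marked goal $h$ terminates in $R$, then so does $h\gamma$, and $|h\gamma|\le|h|$.

\noindent{\rm(ii)} Let $g$ be ordinary and $g\gamma$ be ground. In any marked program, $g\gamma$ has a successful derivation iff it is an instance of $g\alpha$ for some answer $\alpha$ of $g$.
\end{lemma}

\section{The Transformation Rules}\label{sec:rules}

Let $P_0$ be the initial program and let $\Def$ be a set of possibly recursive clauses for new predicates. We introduce all definitions at the outset, by taking $R=P_0\cup\Def$, and this takes the place of Rule R1 of PP. The number $d$ and the weights $w$ may be chosen freely.

\begin{definition}[Replacement Laws]\label{def:law}
Let $g_1,g_2$ be marked goals and let $V$ be a set of variables. A \emph{test} is a pair of a substitution $\vartheta$ with domain included in $V$ and a marked goal $k$, such that no variable of $\vars(g_1,g_2)-V$ occurs in $V\vartheta$ or in $k$.

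The \emph{law} $g_1\succeq_V g_2$ holds if, for every test such that $g_1\vartheta\wedge k$ terminates in $R$, the goal $g_2\vartheta\wedge k$ terminates in $R$ with the same outcome and $|g_2\vartheta\wedge k|\le|g_1\vartheta\wedge k|$. The law is \emph{strong} if, in addition, $g_1\vartheta\wedge k$ terminates in $R$ whenever $g_2\vartheta\wedge k$ does.
\end{definition}

Thus $g_1\succeq_V\mk z\wedge g_2$ says that replacing $g_1$ by $g_2$ lowers the cost by at least $z$. When all entries of $z$ are $-\infty$, it says nothing about costs.

A \emph{transformation sequence} $Q_0,\dots,Q_n$ starts from the marked program $Q_0$ which has the clause $p(\bar V)\leftarrow\mk{w(p)}\wedge\bd$ for each clause $p(\bar V)\leftarrow\bd$ of $R$. Each step changes the body of one clause by one of the following rules. In R2 and R3, $p(\bar V)\leftarrow\bd$ is any clause of $R$, renamed apart.

\medskip\noindent\emph{Rule R2 (Unfolding).}
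A top level atom $p(\bar u)$ is replaced by $\mk{w(p)}\wedge\bd\{\bar V/\bar u\}$. If the clause for $p$ is closed, an atom $p(\bar u)$ inside a goal argument may be replaced by $\bd\{\bar V/\bar u\}$.

\medskip\noindent\emph{Rule R3 (Folding).}
A top level goal $\bd\,\vartheta$ is replaced by $\mk{-w(p)}\wedge p(\bar V)\vartheta$. Here $\vartheta$ must map the variables of $\bd$ which are not in $\bar V$ to distinct variables that occur neither in $\bar V\vartheta$ nor in the rest of the transformed clause.

If the clause for $p$ is closed, a goal $\bd\{\bar V/\bar u\}$ inside a goal argument may be replaced by $p(\bar u)$. In this case a mark $\mk z$ is put before the enclosing top level literal, where $z_i=0$ if $w(p)_i=0$ and $z_i=-\infty$ otherwise.

\medskip\noindent\emph{Rule R4 (Goal Replacement).}
A top level marked goal $g_1$ is replaced by $g_2$. We require that $g_1\succeq_V g_2$, where $V$ contains every variable of $g_1,g_2$ which occurs in the rest of the clause, head included.

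\medskip
Let $P_n$ be $Q_n$ with its marks erased. The sequence is \emph{weakly correct} if $R\sqsubseteq P_n$, and \emph{strongly correct} if $R\equiv P_n$.

The following strong laws are immediate from the definition of cost. They hold for every $V$, and those in the last line also hold from right to left.
\[
\begin{array}{c}
\mk y\wedge\mk z\succeq\mk{y+z}\qquad
\mk z\succeq\mk y\ \text{ if }y\le z\qquad
g\wedge\mk z\succeq\mk z\wedge g\ \text{ if }z\le0\\[3pt]
\mk 0\succeq\tr\qquad
(\mk z\wedge g_1)\vee(\mk z\wedge g_2)\succeq\mk z\wedge(g_1\vee g_2)
\end{array}
\]
By these laws the marks inside any subgoal can be lowered and collected in front of it. So marks never prevent a folding step.

\section{Correctness of Program Transformations}\label{sec:correct}

We first define the condition which replaces admissibility.

\begin{definition}[Skeleton]
Let $Q$ be a marked program, and let $E$ be the set of its predicates which occur inside its goal arguments. At the top level of each clause, replace every atom by its predicate symbol, every equality by $\tr$, and every goal variable by a new symbol $\star$. Keep the marks, and identify $\tr\vee\tr$ with $\tr$. Add the clause
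\[
\star\leftarrow\tr\ \vee\bigvee_{r\in E}(r\wedge\fa)\ \vee\bigvee_{r\in E,\ r\text{ higher order}}(r\wedge\star).
\]
The \emph{skeleton} of $Q$ consists of these clauses, the set $E$, and the division of the predicates into first order and higher order ones. We count $\star$ as higher order. The skeleton of a sequence is that of its last program.
\end{definition}

\begin{definition}[Gains]\label{def:gain}
A \emph{gain} of a conjunction $x_1\wedge\dots\wedge x_m$ of marks and predicate symbols is a sum $y_1+\dots+y_m$, where $y_i=z$ if $x_i$ is $\mk z$, and $y_i\in\Ret(x_i)$ otherwise. The empty conjunction has gain $0$, and a conjunction containing $\fa$ has no gain.

The sets $\Ret(q)$ are the least sets such that, for every gain $y$ of a path of the skeleton body of $q$,
\[
y^+\in\Ret(q)\ \text{ if $q$ is first order},\qquad y\in\Ret(q)\ \text{ if $q$ is higher order}.
\]
\end{definition}

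Thus every element of $\Ret(q)$ is the gain at the root of a finite \emph{return tree}. Each node of this tree carries a predicate and a path of its body, and has one child for each occurrence of a predicate on that path.

\begin{definition}[Progressive Skeleton]
There is an \emph{edge} $q\xrightarrow{y}q'$ if the skeleton body of $q$ has a path $s\wedge q'\wedge s'$ and $y$ is a gain of $s$. A \emph{cycle} is a nonempty closed walk, in which edges may be repeated. It is \emph{idle} if the sum of its gains is $\le0$. The skeleton is \emph{progressive} if no idle cycle is reachable from a first order predicate.
\end{definition}

The operation $y\mapsto y^+$ discards the losses of a first order call once it has returned. A higher order call, in contrast, can export its loss in a goal.

\begin{example}\label{ex:export}
Let $R$ consist of $q\leftarrow 0\!=\!1$ and $p(G)\leftarrow G\!=\!(0\!=\!1)$, with $w(q)=1$ and $w(p)=0$. Two goal replacements give
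\[
q\leftarrow\mk1\wedge p(G)\wedge G\qquad\qquad p(G)\leftarrow\mk{-1}\wedge G\!=\!q .
\]
The second one is based on a law because a failing goal is called at most once in any derivation. Now $q$ does not terminate, and the cycle $q\to\star\to q$ has gain $0$. Had we discarded the loss of $p$, its gain would have been $1$.\hfill$\Box$
\end{example}

The correctness proof follows a derivation in the final program $Q=Q_n$ while measuring its goals in $R$. The first three lemmata show that this measure decreases by at least the marks encountered.

\begin{lemma}\label{lem:rules}
Every application of R2 or R3 is an application of R4 based on a strong law.
\end{lemma}

\begin{lemma}\label{lem:inv}
For every clause $p(\bar V)\leftarrow b$ of $Q$, we have $p(\bar V)\succeq_{\bar V}b$. This law is strong if all laws used in the sequence are strong.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $h$ terminate in $R$, and let $h\to h'$ be a step in $Q$ of weight $y$. Then $h'$ terminates in $R$ and $y+|h'|\le|h|$. If $h'$ succeeds in $R$, then so does $h$.
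\end{lemma}

The next lemma justifies discarding the losses of first order calls.

\begin{lemma}\label{lem:first}
Let $p$ be first order, let $p(\bar t)\wedge k$ terminate in $R$, and let a derivation of it in $Q$ solve $p(\bar t)$ with answer $\alpha$. Then $|k\alpha|\le|p(\bar t)\wedge k|$.
\end{lemma}

An \emph{$E$-goal} is an unmarked goal all of whose predicates are in $E$. A \emph{call} of a predicate $p$ of $Q$ is an atom $p(\bar u)$ whose goal arguments are $E$-goals. A call of $\star$ is an $E$-goal. A call is \emph{bad} if it terminates in $R$ and has an infinite derivation in $Q$.

\begin{lemma}\label{lem:return}
Let $h$ be a call of $q$, let $h\wedge k$ terminate in $R$, and let a derivation of it in $Q$ solve $h$ with answer $\alpha$. Then $y+|k\alpha|\le|h\wedge k|$ for some $y\in\Ret(q)$.
\end{lemma}

\begin{lemma}\label{lem:descent}
For every bad call $h$ of $q$, there are an edge $q\xrightarrow{y}q'$ and a bad call $h'$ of $q'$ such that $y+|h'|\le|h|$.
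\end{lemma}

\begin{theorem}[Correctness Theorem]\label{th:correct}
Let $Q_0,\dots,Q_n$ be a transformation sequence constructed by R2--R4, with a progressive skeleton.

\noindent{\rm(1) (Weak Correctness)} $P_0\cup\Def\sqsubseteq P_n$.

\noindent{\rm(2) (Strong Correctness)} If all applications of R4 use strong laws, then $P_0\cup\Def\equiv P_n$.
\end{theorem}

We now compare this result with Theorem~2 of PP.

\begin{proposition}\label{prop:adm}
Consider an admissible sequence in the sense of PP such that

\noindent{\rm(a)} unfolding and folding inside goal arguments use closed clauses only, and

\noindent{\rm(b)} its replacement laws remain valid when clauses for new predicates are added to $P_0$.

\noindent Then its final program is obtained, with the same definitions and $d=1$, by a sequence whose skeleton is progressive. If the given sequence uses only strong laws, so does the new one.
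\end{proposition}

Example~\ref{ex:counter} shows that (a) cannot be omitted. The proof of Lemma~2 in PP already transfers laws from $P_0$ to a larger program, as in (b).

In the proof of Proposition~\ref{prop:adm}, every final clause has the mark $\mk1$ at its front and no other mark. Theorem~\ref{th:correct} allows much more, even for $d=1$. For instance, the skeleton stays progressive if one puts arbitrary marks in the clause of a first order predicate which lies on no cycle, since the return gains of that predicate are nonnegative. In such a clause, replacements need no condition on costs. Moreover, an unfolding need not be leftmost in order to count.

\begin{example}
Let $R$ consist of the clause for $\id{nat}$, with weight $1$, and the definition $\id{seq}(G,X)\leftarrow G\wedge\id{nat}(X)$, with weight $0$. This definition has no parallel leftmost unfolding. One unfolding and two foldings give
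\[
\begin{array}{l}
\id{nat}(X)\leftarrow\mk1\wedge(X\!=\!0\vee\id{seq}(X\!=\!s(Y),Y))\\
\id{seq}(G,X)\leftarrow G\wedge\mk1\wedge(X\!=\!0\vee\id{seq}(X\!=\!s(Y),Y))
\end{array}
\]
Here $E=\emptyset$, and every cycle repeats the edge $\id{seq}\xrightarrow{1}\id{seq}$. The sequence is strongly correct.\hfill$\Box$
\end{example}

\section{Optimality and Decidability of the Condition}\label{sec:optimal}

\begin{definition}[Solvent Skeleton]
A skeleton is \emph{solvent} if $\Ret(q)\subseteq\mathbb N^d$ for every higher order $q$.
\end{definition}

By induction on return trees, a skeleton is solvent whenever negative entries occur only in the clauses of first order predicates. In particular, this holds for all ordinary programs and for all programs whose marks are nonnegative.

\begin{theorem}[Optimality]\label{th:optimal}
Let $S$ be a solvent skeleton which is not progressive. Then there is a transformation sequence which uses only strong laws, is not weakly correct, and whose skeleton consists of $S$ and $d$ clauses $\id{tick}_c\leftarrow\mk{e_c}$. Here $e_1,\dots,e_d$ are the unit vectors, and the predicates $\id{tick}_c$ do not occur in $S$.
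\end{theorem}

The additional clauses contribute no edges. If we disregard such clauses, Theorems~\ref{th:correct} and~\ref{th:optimal} say that a solvent skeleton is progressive \emph{if and only if} all sequences with that skeleton are weakly correct.

The graph of a skeleton may have infinitely many edges, so decidability needs a proof. Recall that \textsc{Tower} is the class of problems solvable in time bounded by a tower of exponentials whose height is an elementary function of the input size. Hardness refers to elementary reductions. Marks are written in binary.

\begin{theorem}[Decidability and Complexity]\label{th:complexity}
\leavevmode

\noindent{\rm(1)} If all marks are nonnegative, progressiveness is decidable in polynomial time.

\noindent{\rm(2)} For solvent skeletons, it is decidable in time bounded by an $O(d)$-fold exponential of the size of the skeleton.

\noindent{\rm(3)} For the skeletons of transformation sequences of ordinary programs, with $d$ as part of the input, it is \textsc{Tower}-complete.
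\end{theorem}

\section{Final Remarks and Related Work}\label{sec:final}

The language, the notions of correctness, and the form of the rules are those of PP. Their use of depth follows the improvement theorem of Sands (1996), and our marks are signed, vector valued versions of Sands' ticks. The improvement theorem corresponds to the case in which each final clause begins with $\mk1$. Preservation of termination by unfold/fold transformations of definite programs was studied by Amtoft (1992) and by Bossi and Cocco (1994).

Counters which record the gains of unfolding and the losses of folding were used by Kanamori and Fujita (1986). Roychoudhury et al.\ (2004) generalize them to measures in a linearly ordered group, and Pettorossi, Proietti and Senni (2007) find clause measures by solving linear constraints. These works give sufficient conditions for preserving the least Herbrand model, based on the positivity of clause measures. Example~\ref{ex:shuttle} shows that the gains of a progressive skeleton need not admit an order which makes all its cycles positive. The well-founded annotations of Pettorossi and Proietti (2008) form a more general scheme for the least Herbrand model, in which the annotation is a parameter to be supplied.

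In process calculi, Durier, Hirschkoff and Sangiorgi (2018), following Roscoe, derive the uniqueness of solutions of equations from the absence of divergence, which is related in spirit to Theorem~\ref{th:correct}. The aim of deciding exactly what a finite abstraction can guarantee is familiar from size-change termination (Lee, Jones and Ben-Amram 2001). We know of no earlier counterpart of Theorems~\ref{th:optimal} and~\ref{th:complexity} for unfold/fold transformations.

Several of our tools come from the theory of vector addition systems. The use of Dickson's lemma to find a cycle is standard there. Our bound on return trees adapts the induction of Rackoff (1978), which Lazi\'c and Schmitz (2015) apply to branching systems, and our lower bound is a reduction from their hardness theorem. Cycles with vector weights were studied by linear programming by Kosaraju and Sullivan (1988).

Our results have three limits. First, optimality is relative to the information in the skeleton, and a particular sequence may be correct although its skeleton is not progressive. Second, for skeletons which are not solvent we prove sufficiency only. Third, as in PP, the laws used in R4 have to be proved separately, and only the most general answers are guaranteed to be preserved.

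\section*{Appendix}

The proofs appear in the order of the statements. One auxiliary result, Lemma~\ref{lem:onemark}, precedes the proof of Proposition~\ref{prop:adm}.

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
This is the usual lifting argument (Lloyd 1987). The choices made at $(\id{or})$ steps determine the goals of a derivation apart from their terms. Stuckness and weights do not depend on terms. A sequence of steps can be carried out iff its selected term equalities are simultaneously unifiable, and then it computes a most general unifier of them. Applying $\gamma$ amounts to adding equations to this system. So every derivation of $h\gamma$ has a counterpart for $h$ with the same weights, ending in a stuck goal if the former does. This gives (i). If $g\gamma$ is ground, the enlarged system is solvable iff $g\gamma$ is an instance of $g$ under the most general unifier of the original system. This gives (ii).
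\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
For a top level unfolding, take $V=\vars(\bar u)$. Under any test, both sides reach the same goal, up to renaming, by one step of weight $w(p)$. For a top level folding, take $V=\vars(\bar V\vartheta)$. Under any test, the new goal reaches a variant of the old one by two steps, of weights $-w(p)$ and $w(p)$. In both cases termination, outcome, and cost are unchanged.

Now let the clause be closed, and put $a=p(\bar u)$ and $b=\bd\{\bar V/\bar u\}$. Then $\vars(a)=\vars(b)$. Since $a$ and $b$ each contain an atom or an equality, no goal containing one of them is a variable, even after deletion of neutral elements. Consider all pairs $(h[a],h[b])$, where $\bar u$ is arbitrary and $h$ is a marked goal with any number of holes.

Suppose that $h$ does not begin with a hole. By the above remarks, $h[a]$ is stuck iff $h[b]$ is, and the two goals admit the same steps, with the same weights. These steps lead to pairs of the same form. Indeed, $(\id{at})$, $(\id{or})$, and $(\id{mk})$ only copy or delete holes. A binding which contains no hole instantiates all copies of $a$ and $b$ alike. If a $(\id{geq})$ step binds $G$ to a goal containing a hole, then $G\notin\vars(a)$, so $a$ and $b$ are unchanged.

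Suppose that $h$ begins with a hole, so that $h[a]=a\wedge h'[a]$. This goal makes one step, of weight $w(p)$, to $b\wedge h'[a]$. Together with $h[b]=b\wedge h'[b]$, the latter forms a pair with one hole less. So this case occurs only finitely many times in succession.

Hence the derivations of $h[a]$ are those of $h[b]$ with finite blocks of steps of weight $w(p)$ inserted. The two goals agree on termination and outcome, and $|h[b]|\le|h[a]|$, with equality in each component where $w(p)$ is $0$. Let $\ell[\,\cdot\,]$ be the enclosing top level literal and let $V=\vars(\ell[a])$. Under any test, $\ell[a]$ and $\ell[b]$ give such a pair. So $\ell[a]\succeq_V\ell[b]$ and $\ell[b]\succeq_V\mk z\wedge\ell[a]$ are strong laws, for $z$ as in R3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
For $Q_0$ the claim is the law of top level unfolding. Laws with a fixed $V$ are transitive, and so are strong laws, because any test can be renamed to avoid the variables of the middle goal. By Lemma~\ref{lem:rules}, it remains to show that $C[g_1]\succeq_{\bar V}C[g_2]$ whenever R4 transforms $p(\bar V)\leftarrow C[g_1]$ into $p(\bar V)\leftarrow C[g_2]$ by a law $g_1\succeq_V g_2$.

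Take a test $(\vartheta,k)$. The derivations of $C[g_1]\vartheta\wedge k$ and of $C[g_2]\vartheta\wedge k$ coincide until the hole becomes leftmost. The hole is at top level, so it is never duplicated within a goal. When it becomes leftmost, the goals are $g_1\sigma\wedge k'$ and $g_2\sigma\wedge k'$, with the same $\sigma$ and $k'$. The variables in $\vars(g_1,g_2)-V$ have not occurred outside the hole, so $(\sigma,k')$ is a test for the law. Applying the law at each of these points gives the required termination, outcome, and inequality. If the law is strong, termination is also transferred in the opposite direction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
A step other than $(\id{at})$ is also a step in $R$, with the same weight, and the claims follow from the definitions. An $(\id{at})$ step in $Q$ has weight $0$, and we apply Lemma~\ref{lem:inv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
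Let $\gamma$ replace the variables of $p(\bar t)\alpha$ by distinct new constants. By Lemma~\ref{lem:lift}, the goal $p(\bar t)\alpha\gamma$ terminates in $R$ and has a successful derivation in $Q$. By Lemma~\ref{lem:step}, applied along that derivation, it succeeds in $R$. By Lemma~\ref{lem:lift}(ii), it is an instance of $p(\bar t)\beta$ for some answer $\beta$ of $p(\bar t)$ in $R$, whose new variables we choose outside $k$.

Since the constants are new, $p(\bar t)\alpha$ is an instance of $p(\bar t)\beta$. So $k\alpha$ is obtained from $k\beta$ by binding individual variables, and $|k\alpha|\le|k\beta|$ by Lemma~\ref{lem:lift}(i). The derivation in $R$ from $p(\bar t)\wedge k$ to $k\beta$ meets no marks, so its weight is nonnegative. Hence $|k\beta|\le|p(\bar t)\wedge k|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:return}]
In a derivation of a call in $Q$, all goal arguments are $E$-goals, and so goal variables are bound only to $E$-goals. Thus each top level atom or goal variable of a clause body is, when its turn comes, a call of the corresponding symbol of the skeleton. All goals of the derivation terminate in $R$, by Lemma~\ref{lem:step}.

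We use induction on the number of $(\id{at})$ steps. For each number, we treat the predicates of $Q$ before $\star$.

\emph{Case 1: $q\neq\star$.} The first step does not increase the cost. After it, the derivation follows a path of the body of $q$ and solves its literals in order, each with fewer $(\id{at})$ steps. We apply Lemma~\ref{lem:step} to the disjunctions, equalities, and marks, and the induction hypothesis to the atoms and goal variables. Chaining the inequalities gives $y+|k\alpha|\le|h\wedge k|$ for a gain $y$ of the corresponding path of the skeleton. If $q$ is higher order, then $y\in\Ret(q)$. If $q$ is first order, Lemma~\ref{lem:first} gives the same inequality with $0$ in place of $y$. So it holds for $y^+\in\Ret(q)$.

\emph{Case 2: $q=\star$.} The derivation splits into $(\id{teq})$, $(\id{geq})$, and $(\id{or})$ steps, and subderivations each of which solves one call of a predicate $r\in E$. The single steps, and the subderivations with $r$ first order, do not increase the cost, by Lemmata~\ref{lem:step} and~\ref{lem:first}. By Case~1, each remaining subderivation lowers the cost by at least some element of $\Ret(r)$. By the clause for $\star$, the sum of these elements belongs to $\Ret(\star)$.
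\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Fix an infinite derivation of $h$ in $Q$. All its goals terminate in $R$.

\emph{Case 1: $q\neq\star$.} The derivation follows a path of the body of $q$, and some literal of this path is reached but never solved. At that point the goal is $h'\wedge k$, where $h'$ is a call of the corresponding symbol $q'$ of the skeleton. This call is bad. Lemmata~\ref{lem:step} and~\ref{lem:return}, applied to the preceding literals, give an edge $q\xrightarrow{y}q'$ with $y+|h'\wedge k|\le|h|$. Finally, $|h'|\le|h'\wedge k|$.

\emph{Case 2: $q=\star$.} Associate with a goal the pair consisting of the number of its distinct goal variables and its size with terms disregarded. This pair decreases lexicographically under $(\id{teq})$, $(\id{geq})$, and $(\id{or})$, and also when a first order atom is solved. None of these moves increases the cost. So after finitely many of them we reach an $E$-goal $r(\bar u)\wedge k$, of cost at most $|h|$, for which one of the following holds.

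If $r(\bar u)$ is never solved, we take $h'=r(\bar u)$ and the edge $\star\xrightarrow{0}r$. Otherwise $r$ is higher order and $r(\bar u)$ is solved, with some answer $\alpha$. Then $h'=k\alpha$ is a bad call of $\star$. Lemma~\ref{lem:return} gives $y\in\Ret(r)$ with $y+|h'|\le|h|$, and $\star\xrightarrow{y}\star$ is an edge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:correct}]
Marks affect neither termination nor answers, so we may work with $Q$ instead of $P_n$.

(1) Let $g$ be ordinary and terminate in $R$. By Lemma~\ref{lem:step}, every goal reached from $g$ in $Q$ terminates in $R$, and so it is not stuck.

Suppose that $g$ has an infinite derivation in $Q$. Then an instance of some atom of $g$ is reached and never solved. This is a bad call $h_0$ of a first order predicate $q_0$. By Lemma~\ref{lem:descent}, there are an infinite walk $q_0\xrightarrow{y_0}q_1\xrightarrow{y_1}\cdots$ and bad calls $h_i$ of $q_i$ such that $y_i+|h_{i+1}|\le|h_i|$.

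Some symbol occurs infinitely often on this walk. Dickson's lemma states that every infinite sequence in $\mathbb N^d$ has an element which is $\le$ some later element. So there are $i<j$ with $q_i=q_j$ and $|h_i|\le|h_j|$. Then
\[
y_i+\dots+y_{j-1}+|h_j|\le|h_i|\le|h_j|.
\]
Hence the cycle from $q_i$ to $q_j$ is idle, and it is reachable from $q_0$. This is a contradiction, so $g$ terminates in $Q$.

Next, a marked goal which terminates in both programs has the same outcome in both. This follows by induction on its finite tree of derivations in $Q$. An $(\id{at})$ step preserves the outcome in $R$ by Lemma~\ref{lem:inv}, and the other steps are common to the two programs.

Finally, let $\alpha$ be an answer of $g$ in one program, and let $\gamma$ replace the variables of $g\alpha$ by distinct new constants. The ordinary goal $g\alpha\gamma$ terminates in $R$ by Lemma~\ref{lem:lift}(i), and hence in $Q$, with the same outcome. By Lemma~\ref{lem:lift}(ii), this outcome is success, and $g\alpha\gamma$ is an instance of $g\beta$ for an answer $\beta$ of $g$ in the other program. Since the constants are new, $g\alpha$ is an instance of $g\beta$.

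(2) We show that every marked goal $h$ which terminates in $Q$ terminates in $R$, by induction on its tree of derivations in $Q$. The goal $h$ is not stuck, and its successors in $Q$ terminate in $R$ by the induction hypothesis. If $h$ does not begin with an atom, it has the same successors in $R$. Otherwise we use the strong law of Lemma~\ref{lem:inv}. Together with (1), this gives $R\equiv P_n$.
\end{proof}

\begin{lemma}\label{lem:onemark}
Let $d=1$ and let $g_1,g_2$ be unmarked. In Definition~\ref{def:law} it suffices to consider the tests in which $k$ has either no mark or a single mark $\mk N$ with $N\in\mathbb N$.
\end{lemma}

\begin{proof}
Termination and outcome do not depend on marks. Let $(\vartheta,k)$ be any test such that $g_1\vartheta\wedge k$ terminates. Let $\delta$ be a derivation of $g_2\vartheta\wedge k$ of weight $c\ne-\infty$. We must show that $c\le|g_1\vartheta\wedge k|$.

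Choose a path of $k$ which agrees with the choices of $\delta$, and write it as $k_0\wedge k_1\wedge k_2$. Here $k_0$ ends with the last mark passed by $\delta$, or is empty if there is none, $k_1$ is unmarked, and $k_2$ is empty or begins with a mark. If $k_0$ is empty, then
\[
c\le|g_2\vartheta\wedge k_1|\le|g_1\vartheta\wedge k_1|\le|g_1\vartheta\wedge k|.
\]
Otherwise, let $s\in\mathbb Z$ be the sum of the marks of $k_0$, let $k_0^\circ$ be $k_0$ without its marks, and put $k^N=k_0^\circ\wedge\mk N\wedge k_1$. The goal $g_1\vartheta\wedge k^N$ terminates. A derivation of it which does not pass $\mk N$ has weight at most $|g_1\vartheta\wedge k_0^\circ|$. One which passes $\mk N$ corresponds to a derivation of $g_1\vartheta\wedge k$, with $N$ in place of $s$. Therefore
\[
c-s+N\le|g_2\vartheta\wedge k^N|\le|g_1\vartheta\wedge k^N|\le\max\big(|g_1\vartheta\wedge k_0^\circ|,\ |g_1\vartheta\wedge k|-s+N\big).
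\]
The claim follows by taking $N$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
Let $F$ be the set of predicates whose definitions are used for folding. Put $w(p)=0$ for $p\in F$ and $w(p)=1$ otherwise. Each step of PP changes one clause and consults only $R$. So we may assume that the first steps applied to each definition in $F$ are its parallel leftmost unfolding.

The atoms unfolded there have predicates of $P_0$, because the definitions of PP use no others. Hence each disjunct receives a leading mark $\mk1$, which we move to the front of the body. Every clause outside $F$ begins with $\mk1$ already. By (a), all other unfoldings and foldings are instances of R2 and R3. The marks they produce are $\mk0$ or $\mk1$, and we lower and delete them.

Now consider a replacement of $g_1$ by $g_2$ in the sense of PP. Let $\ell[\,\cdot\,]$ be the enclosing top level literal, or the empty context if $g_1$ is at top level. Let $V=\{V_1,\dots,V_m\}$ consist of the variables of $\ell[g_1]$ and $\ell[g_2]$ which occur in the rest of the clause. We claim that $\ell[g_1]\succeq_V\ell[g_2]$.

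Let $R'$ be obtained from $R$ by the parallel leftmost unfoldings, without marks, and by adding a new fact $\id{tick}\leftarrow\tr$. For $p\in F$, the one $(\id{at})$ step for $p$ in $R'$ corresponds, on each branch, to two $(\id{at})$ steps in $R$, of weights $0$ and $1$. So termination and outcome are the same in $R$ and $R'$, and cost in $R$ is depth in $R'$, provided that a mark $\mk N$ with $N\in\mathbb N$ is read as $N$ calls of $\id{tick}$.

Take a test as in Lemma~\ref{lem:onemark}, renamed so that $V\vartheta$ and $k$ share no variable with $\ell[g_1]$ and $\ell[g_2]$. By (b), the law of PP holds in $R'$. Applying it in the context
\[
V_1\!=\!V_1\vartheta\wedge\dots\wedge V_m\!=\!V_m\vartheta\wedge\ell[\,\cdot\,]\wedge k
\]
proves the claim. If the law of PP is strong, termination is also transferred backwards, so our law is strong.

We obtain the given final program, with $\mk1$ in front of each body and no other marks. All elements of $\Ret(p)$ are at least $1$ for $p\ne\star$, and all elements of $\Ret(\star)$ are at least $0$. Hence every edge has gain at least $1$, except for the edges from $\star$ to other symbols, which have gain $0$. No cycle is idle.
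\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
Fix an idle cycle and a walk which leads to it from a first order predicate. In Steps 1--5 we assume that the cycle visits a symbol other than $\star$, and we let the walk end at that symbol.

\smallskip\noindent\emph{Step 1: Nodes.}
For every edge of the walk and of the cycle, choose a path and return trees which witness it. Expand the occurrences of $\star$ by the chosen paths of its clause, so that each of them becomes a conjunction of predicates of $E$. In particular, a stretch $p\to\star\to\dots\to\star\to r$ becomes a single edge from $p$ to $r$.

We obtain a finite set of \emph{nodes} $j$. Each has a predicate $p_j\ne\star$ and a sequence $L_j$ of marks and nodes, read off a path of the body of $p_j$. There are two kinds of nodes.

The \emph{return nodes} come from the return trees. For them, $L_j$ covers a whole path and contains only marks and return nodes. Each has a gain $s_j$, which is in $\mathbb N^d$ by solvency. For a sequence $L$ of marks and return nodes, let $\tot(L)$ be the sum of its marks and of the gains of its nodes. Then $s_j\ge\tot(L_j)$.

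The \emph{spine nodes} come from the positions of the walk and of the cycle. For them, $L_j$ consists of marks and return nodes, with total $y_j$, followed by the next spine node $j'$. Around the cycle we have $\sum y_j\le0$.

\smallskip\noindent\emph{Step 2: Bounds.}
We choose vectors $\pi_j\in\mathbb N^d$ such that $\pi_j\ge s_j$ for each return node $j$ and, for every node $j$ and every initial part $L$ of $L_j$ without spine nodes,
\[
\pi_j\ge\tot(L),\qquad \pi_j\ge\tot(L)+\pi_i\ \text{ if the node $i$ follows $L$ in $L_j$}.\tag{$*$}
\]
For the return nodes, this is done from the leaves upwards. On the cycle, first raise the entries $-\infty$ of the $y_j$ to integers, keeping the sum $\le0$. Start at one node with a vector $C$, and put $\pi_{j'}=\pi_j-y_j$ along all edges but the last. The inequality for the last edge holds because the sum is $\le0$. For large $C$, these vectors are nonnegative and satisfy the other instances of $(*)$ as well. The nodes of the walk are then treated backwards.

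\smallskip\noindent\emph{Step 3: The reference program.}
We regard the nodes as distinct constants. The program $R=P_0$ contains the facts $\id{tick}_c\leftarrow\tr$, with $w(\id{tick}_c)=e_c$. For $v\in\mathbb N^d$, let $T(v)$ be the conjunction of $v_c$ copies of $\id{tick}_c$, for $c=1,\dots,d$.

Each predicate $p\ne\star$ of $S$ gets weight $0$, a term argument $X$ and, if it is higher order, a goal argument $H$. Its body in $R$ is
\[
\bigvee_{j:\ p_j=p}(X\!=\!j\wedge B_j).
\]
Here $F_j=T(\pi_j)\wedge 0\!=\!1$, and $B_j$ is $F_j$ for a spine node and $F_j\vee T(s_j)$ for a return node. Let $A_j$ be $p_j(j)$ or $p_j(j,\tr)$, according to the type of $p_j$. In $R$, the ground atom $A_j$ terminates with cost $\pi_j$. It fails if $j$ is a spine node. Otherwise it has exactly one successful derivation, of weight $s_j$.

\smallskip\noindent\emph{Step 4: The final program.}
Take the skeleton body of $p$. Give each occurrence of a predicate a new variable as its term argument, and $\tr$ as its goal argument if it needs one. Replace each occurrence of $\star$ by a new goal variable. Replace each disjunction $g\vee g'$ by $(Y\!=\!0\wedge g)\vee(Y\!=\!1\wedge g')$, with a new variable $Y$. Call the result $b_p$.

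For a node $j$ with $p_j=p$, let $\id{bind}_j$ be a conjunction of equalities which binds these variables according to $L_j$. It selects the disjuncts of the chosen path, gives each atom the constant of its node, and binds each goal variable to the conjunction of the atoms $A_i$ in its expansion. The new body of $p$ is
\[
\Big((0\!=\!1\wedge G\!=\!g_E)\vee\bigvee_{j:\ p_j=p}(X\!=\!j\wedge\id{bind}_j)\Big)\wedge b_p ,
\]
where $G$ is new and $g_E$ is a ground goal whose predicates are exactly those of $E$. The skeleton of the first conjunct is $\tr$, and the predicates inside goal arguments are exactly those of $E$. So the resulting program $Q$ has the required skeleton.

\smallskip\noindent\emph{Step 5: Verification.}
We show that one application of R4 replaces the body of $p$ in $Q_0$ by its new body. Under any test, the two bodies split into the same cases $X\!=\!j$, with the same continuation $k'$ in each case. The old body then runs $B_j$. The new one runs $L_j$, with $A_i$ in place of each node $i$, and binds no variable of $k'$.

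If $j$ is a spine node, both fail. The old cost is $\pi_j$, and the new cost is at most $\pi_j$ by $(*)$. If $j$ is a return node, both terminate iff $k'$ does, with the outcome of $k'$. The old cost is $\max(\pi_j,s_j+|k'|)$. By $(*)$, the new cost is at most $\max(\pi_j,\tot(L_j)+|k'|)$, which is no greater. So the replacement is based on a strong law.

In $Q$, the atom $A_j$ has a successful derivation for each return node $j$, by induction on the trees. Hence for each spine node $j$, there is a nonempty derivation from $A_j$ to a goal which begins with $A_{j'}$. The atom of the first spine node thus has an infinite derivation in $Q$. It is ordinary and fails in $R$. So the sequence is not weakly correct.

\smallskip\noindent\emph{Step 6: Cycles which visit only $\star$.}
By solvency, all gains on such an idle cycle are $0$. So $0\in\Ret(r)$ for some higher order $r\in E$. We add the nodes of a return tree for this gain, with root $i$ and $s_i=0$, and we stop the walk at its first visit to $\star$.

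Let $D$ be $r(i,H')\wedge H'$, where $H'$ is a new goal variable at each use. In the last spine node, we bind the goal variable of the final $\star$ to $D$, which takes the place of the next spine node, with bound $\pi_i$. For the node $i$, we put $B_i=F_i\vee(H\!=\!F_i)$ and add $H\!=\!D$ to $\id{bind}_i$. Everything else is as before.

In $R$, the goal $D$ fails with cost $\pi_i$, as $F_i$ does. So Step~5 applies to all nodes other than $i$. In the case $X\!=\!i$, if the test binds $H$ to a goal which is not a variable, both bodies reach a stuck goal. Otherwise the old body reaches the continuation with weight $0$ and with that variable bound to $F_i$. The new body reaches it with weight $\tot(L_i)\le0$ and with the variable bound to $D$.

These two continuations agree on termination, outcome, and cost. Indeed, neither $F_i$ nor $D$ is a variable, $H'$ occurs only in copies of $D$, and the first call of either goal fails with cost $\pi_i$. Before the continuation, the weights are bounded by $(*)$ as in Step~5. So we again have a strong law. In $Q$, solving $r(i,H')$ leads from $D$ to a variant of $D$, and this gives the infinite derivation.
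\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity}]
(1) All gains are nonnegative, so a cycle is idle iff all its edges have gain $0$. Read the skeleton clauses as monotone Boolean equations. If every mark is read as true, the least solution gives the symbols $q$ with $\Ret(q)\ne\emptyset$. If only $\mk0$ is read as true, it gives those with $0\in\Ret(q)$. Both solutions are computable in polynomial time.

For each occurrence of a symbol in a body, evaluate in these two ways the subgoals which must be solved before that occurrence. This tells whether it yields an edge, and whether it yields an edge of gain $0$. A graph search completes the test.

\smallskip
(2) By solvency, we may apply $y\mapsto y^+$ at every node of a return tree without changing any gain. Let $m\ge2$ bound the number of symbols, the lengths of the paths, and the absolute values of the finite entries of the marks. Measure height by the number of nodes on a longest branch. A return tree of height at most $K$ has at most $m^K$ nodes, so the entries of its gain are at most $m^{K+2}$. Define
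\[
K_0=m,\qquad M_i=m^{K_{i-1}+2},\qquad K_i=m\,M_i^{\,i}+K_{i-1}.
\]

\emph{Claim.} Let $I\subseteq\{1,\dots,d\}$ have $i$ elements. For every return tree, there is one for the same symbol, of height at most $K_i$, whose gain is no greater on $I$.

We use induction on $i$. Label each node by its symbol and its gain restricted to $I$. Call a node \emph{large} if its label has an entry $\ge M_i$ in some component $c\in I$. For $i=0$ no node is large. Replace the subtree at each topmost large node by the tree which the induction hypothesis provides for $I-\{c\}$. Its gain in component $c$ is at most $M_i$, so on all of $I$ its gain is bounded by the old label.

The nodes outside the replaced subtrees have at most $m\,M_i^{\,i}$ distinct labels, or $m$ if $i=0$. Whenever two of them lie on one branch and have the same label, replace the subtree at the upper one by the subtree at the lower one. The gain of a node is monotone in the gains of its children, so the labels remain upper bounds for the gains on $I$. When no repetition is left, the height is at most $K_i$. This proves the Claim.

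Take $I=\{1,\dots,d\}$, and keep only the edges witnessed by return trees of height at most $K_d$. Every edge has a parallel edge of this kind with no greater gain. So this finite graph has a reachable idle cycle iff the full graph has one.

By Euler's theorem, such a cycle exists iff there is a nonempty, strongly connected, reachable set of edges with positive integer multiplicities satisfying two conditions. The multiplicities must balance at each vertex, and the total gain must be $\le0$ in each component where no edge of the set has the entry $-\infty$. For each set of edges this is a homogeneous linear problem, which can be solved over the rationals. The whole procedure takes time elementary in $K_d$ and the input size, and $K_d$ is bounded by an $O(d)$-fold exponential of the input size.

\smallskip
(3) Membership follows from (2). For hardness we use the following result.

A \emph{branching vector addition system} of dimension $d$ has a finite set of states, unary rules $q\xrightarrow{u}q_1$ with $u\in\mathbb Z^d$, split rules $q\to q_1+q_2$, and a set of leaf states. A \emph{covering tree} is a finite tree labelled by pairs $(q,v)$ with $v\in\mathbb N^d$, in which each node $(q,v)$ satisfies one of the following. It has one child $(q_1,v+u)$, by a unary rule. Or it has two children $(q_1,v_1)$ and $(q_2,v_2)$ with $v=v_1+v_2$, by a split rule. Or it is a leaf and $q$ is a leaf state. Given a state $q_0$, it is \textsc{Tower}-hard to decide whether some covering tree has root $(q_0,0)$ (Lazi\'c and Schmitz 2015, Theorem~5 with Sections~3.2.2 and~3.3 of the arXiv version).

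We use $d+1$ measures and a nullary predicate for each state, with the clause
\[
q\leftarrow\mk{e_{d+1}}\wedge\Big(\bigvee_{q\xrightarrow{u}q_1}(\mk{-u,0}\wedge q_1)\ \vee\bigvee_{q\to q_1+q_2}(q_1\wedge q_2)\ \vee\ \lambda_q\Big),
\]
where $\lambda_q$ is $\tr$ for a leaf state and $\fa$ otherwise. We add the clause
\[
\id{start}\leftarrow\mk{0,\dots,0,-\infty}\wedge q_0\wedge\id{start}.
\]
This is the skeleton of a sequence of ordinary programs. To see this, start from clauses with body $\fa$ and weight $0$, and replace each body by $0\!=\!1\wedge b$, where $b$ is the body displayed above.

Write $\hat y$ for the first $d$ entries of $y$. A covering tree with root $(q,v)$ exists iff $\hat y\le v$ for some $y\in\Ret(q)$. Both implications follow by induction on trees from three facts. A leaf state has a return gain with $\hat y=0$. For $v,a\in\mathbb N^d$, we have $a\le v+u$ iff $(a-u)^+\le v$. For $a_1,a_2\in\mathbb N^d$, we have $a_1+a_2\le v$ iff $v=v_1+v_2$ for some $v_1\ge a_1$ and $v_2\ge a_2$.

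Every edge between states has a positive last entry, and no edge leads from a state to $\id{start}$. So an idle cycle consists of edges from $\id{start}$ to itself. Their gains are $(\hat y,-\infty)$ with $y\in\Ret(q_0)$, and $\hat y\ge0$. Hence an idle cycle exists iff $\hat y=0$ for some such $y$, that is, iff some covering tree has root $(q_0,0)$. Since \textsc{Tower} is closed under complement, progressiveness is \textsc{Tower}-hard.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Amtoft, T. 1992. Unfold/fold transformations preserving termination properties. In \emph{Proc.\ PLILP '92}, LNCS 631. Springer.
\item Bossi, A. and Cocco, N. 1994. Preserving universal termination through unfold/fold. In \emph{Proc.\ ALP '94}, LNCS 850. Springer.
\item Burstall, R.\,M. and Darlington, J. 1977. A transformation system for developing recursive programs. \emph{Journal of the ACM} 24(1), 44--67.
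\item Durier, A., Hirschkoff, D. and Sangiorgi, D. 2018. Divergence and unique solution of equations. arXiv:1806.11354.
\item Kanamori, T. and Fujita, H. 1986. Unfold/fold transformation of logic programs with counters. Technical report, ICOT, Tokyo.
\item Kosaraju, S.\,R. and Sullivan, G.\,F. 1988. Detecting cycles in dynamic graphs in polynomial time. In \emph{Proc.\ STOC '88}. ACM.
\item Lazi\'c, R. and Schmitz, S. 2015. Nonelementary complexities for branching VASS, MELL, and extensions. \emph{ACM Transactions on Computational Logic} 16(3). arXiv:1401.6785.
\item Lee, C.\,S., Jones, N.\,D. and Ben-Amram, A.\,M. 2001. The size-change principle for program termination. In \emph{Proc.\ POPL '01}. ACM.
\item Lloyd, J.\,W. 1987. \emph{Foundations of Logic Programming}, second edition. Springer.
\item Pettorossi, A. and Proietti, M. 2003. Transformations of logic programs with goals as arguments. arXiv:cs/0307022. Our statements about PP refer to this version.
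\item Pettorossi, A. and Proietti, M. 2008. Totally correct logic program transformations via well-founded annotations. \emph{Higher-Order and Symbolic Computation} 21, 193--234.
\item Pettorossi, A., Proietti, M. and Senni, V. 2007. Automatic correctness proofs for logic program transformations. In \emph{Proc.\ ICLP '07}. Springer.
\item Rackoff, C. 1978. The covering and boundedness problems for vector addition systems. \emph{Theoretical Computer Science} 6, 223--231.
\item Roychoudhury, A., Narayan Kumar, K., Ramakrishnan, C.\,R. and Ramakrishnan, I.\,V. 2004. An unfold/fold transformation framework for definite logic programs. \emph{ACM Transactions on Programming Languages and Systems} 26(3), 464--509.
\item Sands, D. 1996. Total correctness by local improvement in the transformation of functional programs. \emph{ACM Transactions on Programming Languages and Systems} 18(2), 175--234.
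\item Tamaki, H. and Sato, T. 1984. Unfold/fold transformation of logic programs. In \emph{Proc.\ Second International Conference on Logic Programming}, Uppsala, 127--138.
\end{list}

\end{document}
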